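# THE OPTIMAL EXPONENT OF SIMULATED ANNEALING FOR NONMONOTONE SCHEDULES WHICH CONVERGE ON EVERY LANDSCAPE

Claude

*Autonomous unpublished manuscript*

Catoni proved that $N$ steps of simulated annealing with decreasing temperature miss the ground states of a finite landscape, from the worst starting point, with probability at least of order $N^{-1/D}$. Here $D>0$ is the difficulty of the landscape. This bound can fail when the temperature is allowed to rise.

We prove that the exponent $1/D$ still cannot be exceeded, *whatever the shape of the schedule*, provided that the schedule converges on every finite landscape. Schedules are deterministic and may depend on $N$. No speed of convergence is assumed.

We also prove a zero–one law. A schedule which converges on all three-state landscapes either converges on every landscape, or has on some landscape a probability of success tending to $0$ along a subsequence. Beating the exponent $1/D$ on a single landscape forces the second alternative.

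The error term in our bound is optimal. For each $D>0$ and each sequence $\delta_N\to0$, there is a schedule which converges on every landscape and whose failure probability is eventually at most $N^{-1/D-\delta_N}$ on a four-state landscape of difficulty $D$.

**Contents**

Introduction
1. The state of the question
2. Universal schedules and their speed
3. The model and its clocks
4. Ladders and hot times
5. Exit estimates without monotonicity
6. An upper bound for the rate of universal schedules
7. Schedules which beat the monotone rate

Conclusion

**Introduction.** Simulated annealing looks for the minimum of an energy on a finite graph by running a Metropolis chain whose temperature varies with time. Suppose that the number $N$ of steps and the temperatures are fixed in advance. Catoni [1] proved two results about the probability of ending outside the ground states. For decreasing temperatures, it cannot decay faster than $N^{-1/D}$. Moreover, this exponent is attained by an exponential schedule which does not depend on the landscape.

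Within this model, any improvement of the exponent must therefore raise the temperature at some times. On a suitable landscape this works, and the gain can be arbitrarily large. The two results of [1] then suggest a question. Is there a schedule which can be used on every landscape, like the exponential one, and which has a better exponent on some of them? We are willing to accept any loss of speed on the others, as long as convergence is kept.

We show that there is no such schedule.

## 1. The state of the question.

For a single decreasing sequence of temperatures, Hajek [5] characterized convergence by the divergence of a series $\sum_n e^{-h\beta_n}$, where $\beta_n$ is the inverse temperature. Partial sums of these series will serve as our clocks.

Catoni [1] allowed a different sequence for each horizon $N$. His Theorem 5.2 is the lower bound for monotone schedules. His Theorem 7.1 attains it up to a constant when the landscape is known, and his Theorem 8.1 attains the exponent by exponential schedules. Trouvé [10] extended the exponent to nonreversible chains with rare transitions. Cot and Catoni [2] attained it by a piecewise constant schedule independent of the landscape. Fukushima-Kimura and Sakai [4] recently applied this theory to algorithms with parallel trials.

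These works concern monotone schedules. In [1], monotonicity gives both the comparison of the law of the chain with the Gibbs weights and the estimates of exit times from cycles. Neither argument applies when the temperature may rise.

Nonmonotone schedules are known to behave differently. Hajek and Sasaki [6] gave instances for which no decreasing sequence is optimal. Reimann, Bartussek, Häussler and Hänggi [9] showed that an oscillating temperature can drive a directed current in an asymmetric periodic potential. We know of no published extension of the bound $N^{-1/D}$ to nonmonotone schedules on general landscapes.

## 2. Universal schedules and their speed.

Call a schedule *universal* if its failure probability tends to $0$ on every finite landscape. Our main result, Theorem 6.1, states that a universal schedule satisfies

$$P(X_N\in C\mid X_0=x)\ \ge\ N^{-U(C)/H(C)-o(1)} \tag{1}$$

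for every landscape, every initial state $x$ and every cycle $C$ of energy $U(C)$ and depth $H(C)>0$. The temperatures may oscillate on any number of time scales. The energy may have ties and several ground states. It follows that the exponential schedule has the best exponent among all universal schedules, simultaneously on all landscapes with $D>0$.

Theorem 6.2 is the zero–one law. Theorem 7.1 shows that the hypothesis of universality cannot be dropped, and that the $o(1)$ in (1) cannot be replaced by any prescribed sequence. It concerns schedules in which each working step is followed by $j$ steps at zero temperature. They gain a factor of about $2^{-j}$ on a four-state landscape, and they are universal exactly when $j=o(\ln N)$. The situation recalls superefficiency in statistics [8], where a gain at one value of a parameter is paid for at other values.

The difficulty in proving (1) is that universality concerns events of probability close to $1$, whereas (1) concerns rare events. We proceed in three stages.

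1. If a schedule repeatedly pushes the chain through some structure towards higher energies, we stack copies of that structure. The chain climbs this *ladder* and ends in a trap, which universality forbids.

2. We apply this principle to a path containing traps of prescribed depths. A counting argument then gives many times of nearly equal temperature, concentrated at all the prescribed time scales.

3. We use these times to transport mass through an arbitrary landscape. This requires cycles to retain their mass for the usual length of time. We prove that by induction, using a second ladder built from the landscape itself.

The ladder is a discrete version of the temperature ratchet of [9]. Cycles come from Freidlin and Wentzell [3]. The induction on the size of a domain, with a decomposition at the last visit to its lowest states, follows [1]. The example of Section 7 uses the principle of Hopfield's kinetic proofreading [7]: an unwanted transition is suppressed by letting an intermediate state decay.

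## 3. The model and its clocks.

A *landscape* $(E,q,U)$ consists of a finite set $E$, a symmetric irreducible Markov kernel $q$, and an energy $U:E\to\mathbb R_+$ with minimum $0$. Distinct states are neighbours if $q(x,y)>0$. For $\beta\in[0,\infty]$ put

$$p_\beta(x,y)=q(x,y)e^{-\beta(U_y-U_x)^+},\qquad x\ne y,$$

with $\infty\cdot0=0$ and the remaining mass on the diagonal.

A *schedule* is an arbitrary deterministic array $(\beta_n^N)_{1\le n\le N}$ with values in $[0,\infty]$. We omit the superscript. The step from $X_{n-1}$ to $X_n$ uses $p_{\beta_n}$, and $P_{m,x}$ is the law of the chain started from $x$ at time $m$. Put

$$M_N=\max_xP_{0,x}(U(X_N)>0).$$

The schedule is *universal* if $M_N\to0$ on every landscape. It *collapses* on a landscape if

$$\limsup_{N\to\infty}\ \min_xP_{0,x}(U(X_N)>0)=1.$$

A *cycle* is a connected component $C\ne E$ of a set $\{U<\lambda\}$. Let $\ell(C)$ be the least energy of a neighbour of $C$ outside $C$. Put

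$$U(C)=\min_CU,\qquad H(C)=\ell(C)-U(C)>0.$$

These are the cycles of positive depth of [1]. The *difficulty* $D$ is the maximum of $H(C)/U(C)$ over the cycles with $U(C)>0$. For $\alpha>0$, $D_\alpha$ is the maximum over those with $U(C)\ge\alpha$. An empty maximum is $0$.

*Clocks.* For an interval of integers $J=(m,n]$ and $h\ge0$, put

$$\Lambda_h(J)=\sum_{s\in J}e^{-h\beta_s}.$$

Thus $\Lambda_0(J)=|J|$. For $H>0$, let $m_H$ be the largest $m$ with $\Lambda_H(m,N]\ge1$, when there is one, and put

$$W_H=(m_H,N],\qquad b_H=\min_{s\in W_H}\beta_s.$$

Then $1\le\Lambda_H(W_H)<2$, and $W_h\subset W_H$ for $h<H$. The schedule is *proper* if, for every $H>0$, the time $m_H$ exists for large $N$ and $b_H\to\infty$.

**LEMMA 3.1.** *If $M_N\to0$ on every three-state landscape, the schedule is proper.*

PROOF. Take a path with energies $0,H+1,1$, with $q=1/2$ on its two edges. Started from the last state at time $m$, the chain stays there until $N$ with probability

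$$\prod_{s>m}\left(1-\tfrac12e^{-H\beta_s}\right)\ge e^{-\Lambda_H(m,N]}.$$

Hence $\Lambda_H(0,N]\to\infty$. Now let $s\in W_H$. Whatever $X_{s-1}$ is, the chain may move straight towards the last state and then stay there. It therefore fails with probability at least $\frac14e^{-2}e^{-(H+1)\beta_s}$. Hence $b_H\to\infty$. □

In Sections 4 and 5 we assume the following hypothesis.

**(S)** *The schedule is proper and collapses on no landscape.*

By Lemma 3.1, every universal schedule satisfies (S).

Times depending on $N$ are *late* if they lie in $[m_H,N]$ for some $H$ independent of $N$. An interval is late if its endpoints are. Limits are taken as $N\to\infty$, possibly within an infinite set of integers. A limit valid for all late intervals with a given bound on a clock is uniform over such subintervals of a fixed $W_H$, since we may choose the worst one for each $N$. We will often use

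$$\Lambda_{h'}(J)\le e^{-(h'-h)b_H}\Lambda_h(J),\qquad J\subset W_H,\quad h<h'. \tag{2}$$

*Networks.* A *network* is a finite connected graph with an energy $U$, symmetric conductances $\omega(x,y)>0$ on its edges, and positive integer weights $w(x)\ge\sum_y\omega(x,y)$. Its chain is defined as above with $q(x,y)=\omega(x,y)/w(x)$. Its cycles are also defined as above. A landscape is a network with unit weights.

Conversely, given a network with at least two states, replace each $x$ by $w(x)$ copies. Join each copy of $x$ to each copy of a neighbour $y$ with proposal probability $\omega(x,y)/(w(x)w(y))$, and subtract $\min U$ from the energy. This gives a landscape whose chain projects onto that of the network. Thus (S) also excludes collapse on networks.

## 4. Ladders and hot times.

A *rung* is a network with two distinguished states $s^-$ and $s^+$, called its gates, such that $U(s^-)<U(s^+)$.

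**LEMMA 4.1.** *Under (S), one cannot find a rung, a constant $c>0$ and late times $n_0<\dots<n_L$, with $L\to\infty$, such that the following hold for all $j<L$.*

(a) *From any state at time $n_j$, the chain visits a gate by time $n_{j+1}$ with probability at least $c$.*

(b) *From $s^-$ at any time in $[n_0,n_j]$, the chain has probability at least $c$ of leaving $s^-$ at once and reaching $s^+$ by time $n_{j+1}$ without returning to $s^-$.*

PROOF. Suppose that these objects exist, with times in $[m_H,N]$. Put $\theta=U(s^+)-U(s^-)$ and choose $k$ with $k\theta>H+1$. Take $k$ copies of the rung, each raised by $\theta$ above the preceding one. Identify the upper gate of each copy with the lower gate of the next.

Join the last gate, by an edge of conductance $1$, to a new state $z$ of weight $1$ lying $H+1$ below it. The state $z$ is higher than the first gate, so it is not a ground state. Give every gate the weight $w(s^-)+w(s^+)+1$. This multiplies the probability in (b) by a positive constant and does not affect (a).

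Apply (a) once and (b) at most $k$ times. From any state at time $n_j$, the chain visits $z$ by time $n_{j+k+2}$ with probability bounded below. Since $L\to\infty$, it visits $z$ during $[n_0,n_L]$ with probability tending to $1$. The probability that it then leaves $z$ by time $N$ is at most $\Lambda_{H+1}(W_H)$, which tends to $0$ by (2). The schedule collapses on this network, a contradiction. □

We first apply the lemma to a path containing traps of increasing depths.

**LEMMA 4.2.** *Assume (S). Let $k\ge1$, $0\le d_0\le\dots\le d_k$ and $u,\theta>0$. Put*

$$h=(k+1)u+d_k+2\theta,\qquad\kappa=2(2k+1)^{-3}.$$

*For an interval $J$ define*

$$\Sigma(J)=\sum_{\substack{t_0<\dots<t_k\\t_i\in J}}\ \prod_{i=0}^ke^{-\beta_{t_i}(d_i+u)}\ \prod_{i=1}^ke^{-\kappa\Lambda_{d_{i-1}}(t_{i-1},t_i]}. \tag{3}$$

*If $J$ is late and $\Lambda_h(J)\ge1$, then $\liminf\Sigma(J)>0$.*

PROOF. Put $Q=2k+1$. Take the path $0,1,\dots,Q$ with energies

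$$U(2i)=iu,\qquad U(2i+1)=(i+1)u+d_i,\qquad0\le i\le k.$$

Let $s^-=Q$. Add a state $s^+$ of energy $h-\theta$, joined to each of $0,\dots,Q-1$. All conductances are $1$ and all weights are $Q$.

At a state $0<x<Q$, at any temperature, a move to $x-1$ is at least as likely as a move to $x+1$. If we assign the value $0$ to $s^+$, the position is thus a supermartingale until it reaches $0$ or a gate. Consequently, from $Q-1$, the chain reaches $Q$ before $0$ and $s^+$ with probability at most $1-1/Q$.

Let $i<k$. At a state $1\le x\le2i+2$, the move to $x-1$ at time $s$ has probability at least $e^{-\beta_sd_i}/Q$. The function $V(x)=x(2Q-x)$ increases on $[0,Q]$, is at most $Q^2$, and has second difference $-2$. For the chain killed outside $\{1,\dots,2i+2\}$, step $s$ therefore multiplies the expectation of $V$ by at most $1-\kappa e^{-\beta_sd_i}$. So the probability of staying in this set during an interval $I$ is at most

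$$Q^2e^{-\kappa\Lambda_{d_i}(I)}. \tag{4}$$

Consider a trajectory going from $0$ to $Q$ during $J$ without visiting $s^+$. Let $t_0$ be the time of its last jump from $0$ to $1$, and $t_i$ the time of its first subsequent visit to $2i+1$. The jump at $t_i$ has probability at most $e^{-\beta_{t_i}(d_i+u)}$, and (4) applies between these jumps. Hence such a crossing has probability at most $(eQ^2)^k\Sigma(J)$.

Suppose that $\Sigma(J)\to0$ along a subsequence. By (2), $\Lambda_{h-\theta}(J)\to\infty$. We can cut $J$ into intervals $(n_j,n_{j+1}]$ so that both their number and the least of their clocks $\Lambda_{h-\theta}$ tend to infinity.

From each state other than a gate, the jump to $s^+$ has probability at least $e^{-(h-\theta)\beta_s}/Q$. Thus the event in Lemma 4.1(a) has probability tending to $1$. From $s^-$ the chain moves to $Q-1$ with probability $1/Q$. It then returns to $s^-$ before $s^+$, within $J$, with probability at most $1-1/Q+o(1)$. Thus the event in (b) has probability at least $Q^{-2}-o(1)$. This contradicts Lemma 4.1. □

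When $\theta$ is small, the lower bound on (3) is almost as large as the clock of $J$ permits. The next proposition describes what this implies for the schedule.

**PROPOSITION 4.3.** *Assume (S). Let $h,\varepsilon>0$, let $r\ge1$ be an integer, and let $\mathcal D\subset(0,h)$ be finite. Let $J$ be late with $\Lambda_h(J)\ge1$. For large $N$ there are a number $\gamma=\gamma(N)\to\infty$ and a set $G\subset J$ with the following properties.*

(i) $|G|\ge e^{(h-\varepsilon)\gamma}$.

(ii) *Each $t\in G$ begins a cluster $t=t_0<\dots<t_r\le t+\varepsilon\gamma$ of times of $J$ with $\beta_{t_i}\le(1+\varepsilon)\gamma$. Each cluster ends before the next begins.*

(iii) *For each $d\in\mathcal D$, the set $G$ is covered by at most $e^{(h-d+\varepsilon)\gamma}$ disjoint intervals $I\subset J$ with $\Lambda_d(I)\le2$.*

PROOF. Shorten $J$ so that $1\le\Lambda_h(J)<2$. Put $k=r+|\mathcal D|$ and $d_0=\dots=d_{r-1}=0$. Let $d_r,\dots,d_{k-1}$ list $\mathcal D$ in increasing order. Fix $u>0$ with $(k+3)u<h-d_{k-1}$. For a small $\eta\in(0,1)$, put

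$$\theta=\tfrac\eta4\min(u,\kappa/2),\qquad d_k=h-(k+1)u-2\theta.$$

Lemma 4.2 applies.

*Choice of the temperature.* Group the nonzero terms of (3) according to the integer $\gamma=\lfloor\min_i\beta_{t_i}\rfloor$. If $J\subset W_H$, then $\gamma\ge b_H-1$, and $\sum_{\gamma\ge b_H-1}\gamma^{-2}\to0$. For large $N$, some group therefore has sum at least $\gamma^{-2}$. Fix this group. Call one of its tuples *good* if

$$\max_i\beta_{t_i}\le(1+\eta)\gamma,\qquad\Lambda_{d_{i-1}}(t_{i-1},t_i]\le\eta\gamma\quad(1\le i\le k).$$

*The other tuples are negligible.* Let $p$ be an index minimizing $\beta_{t_i}$, and put $\bar\beta=\max_i\beta_{t_i}$. Since the $d_i$ are nondecreasing and all $\beta_{t_i}\ge\gamma$,

$$\prod_{i=0}^ke^{-\beta_{t_i}(d_i+u)}\le e^{-(h-2\theta)\gamma}\,e^{-u(\bar\beta-\gamma)}\prod_{i<p}e^{-\beta_{t_i}d_i}\prod_{i>p}e^{-\beta_{t_i}d_{i-1}}. \tag{5}$$

For a tuple which is not good, the product of $e^{-u(\bar\beta-\gamma)}$ with the square root of the last product in (3) is at most $e^{-4\theta\gamma}$.

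A clock has increments at most $1$. Comparison with an integral therefore bounds both sums

$$\sum_{s<t}e^{-\beta_sd}e^{-\kappa\Lambda_d(s,t]/2},\qquad\sum_{s>t}e^{-\beta_sd}e^{-\kappa\Lambda_d(t,s]/2}$$

by a constant depending only on $\kappa$. Using (5) and the remaining square root, we can thus sum over all $t_i$ with $i\ne p$ at a bounded cost, starting from the two ends. There are at most $2e^{h(\gamma+1)}$ choices of $t_p$, because $\Lambda_h(J)<2$. So the tuples which are not good contribute $O(e^{-2\theta\gamma})$, and the good ones contribute at least $\gamma^{-2}/2$.

*Counting.* Write $a\lesssim b$ if $a\le be^{K\eta\gamma}$ for large $N$, with $K$ depending only on $k$ and $h$. Put $\sigma=d_0+\dots+d_{k-1}$. Each good term is at most $e^{-(h+\sigma-2\theta)\gamma}$. The number of good tuples is therefore $\gtrsim e^{(h+\sigma)\gamma}$. All their times belong to

$$G_0=\{t\in J:\gamma\le\beta_t\le(1+\eta)\gamma\},$$

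and $|G_0|\lesssim e^{h\gamma}$. For $i<k$ put

$$a_i(t)=\#\{s\in G_0:s>t,\ \Lambda_{d_i}(t,s]\le k\eta\gamma\}.$$

Then $a_i(t)\le k\eta\gamma e^{(1+\eta)d_i\gamma}\lesssim e^{d_i\gamma}$. In a good tuple, $t_{i+1}$ is counted by $a_i(t_0)$, since $\Lambda_{d_i}\le\Lambda_{d_l}$ for $l\le i$. Hence at most $\prod_{i<k}a_i(t)\lesssim e^{\sigma\gamma}$ good tuples begin at $t$.

Let $G_1$ consist of the points of $G_0$ at which at least half the average number of good tuples begin. These points account for at least half of the good tuples, so $|G_1|\gtrsim e^{h\gamma}$. For $t\in G_1$ we have $\prod_ia_i(t)\gtrsim e^{\sigma\gamma}$. The upper bounds on the factors then give

$$a_i(t)\gtrsim e^{d_i\gamma},\qquad t\in G_1,\quad i<k. \tag{6}$$

For $d\in\mathcal D$, cut $J$ into consecutive blocks with $1\le\Lambda_d<2$, except that the last may have a smaller clock. If a block meets $G_1$, then by (6) this block and the next $\lfloor k\eta\gamma\rfloor+1$ blocks contain $\gtrsim e^{d\gamma}$ points of $G_0$. Each point is counted at most $k\eta\gamma+2$ times. So the number of blocks meeting $G_1$ is $\lesssim e^{(h-d)\gamma}$.

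Finally, choose a good tuple beginning at each point of $G_1$. Its first $r+1$ times satisfy $t_r-t_0\le r\eta\gamma$. Let $G$ be a maximal subset of $G_1$ whose points are more than $r\eta\gamma$ apart. Then $|G|\gtrsim e^{h\gamma}$, and (i)–(iii) hold if $\eta$ is small enough. □

## 5. Exit estimates without monotonicity.

Let $A$ be a nonempty proper subset of a network. For $x\in A$, the *escape level* $\ell_x$ is the minimum, over the paths from $x$ to the complement of $A$, of the largest energy on the path, endpoints included. Put

$$H(A)=\max_{x\in A}(\ell_x-U_x).$$

This agrees with the depth when $A$ is a cycle. Every cycle contained in $A$ has depth at most $H(A)$.

A *passage* is a network on $S\cup\{f,g\}$ such that $S\cup\{f\}$ is connected, $U_f<U_g$, and $U_f<U_x<U_g$ for $x\in S$. We call $S$ its interior. Start the chain from $f$ at time $k<n$. Let $\rho_{k,n}$ be the probability that it leaves $f$ at once and reaches $g$ by time $n$ without returning to $f$. Let $\nu_{k,n}$ be the probability that it is in $S$ at all times of $(k,n]$. Put

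$$\rho(m,n]=\sum_{k=m}^{n-1}\rho_{k,n},\qquad\nu(m,n]=\sum_{k=m}^{n-1}\nu_{k,n}.$$

A successful excursion begun before time $m'$ has either reached $g$ by that time or is then in $S$. Hence

$$\rho(m,n]\le\rho(m,m']+\nu(m,m']+\rho(m',n],\qquad m\le m'\le n. \tag{7}$$

**THEOREM 5.1.** *Assume (S), and let $J=(m,n]$ be late.*

(1) *Let $Y$ be a cycle of a network. If $\Lambda_h(J)$ is bounded for some $0<h<H(Y)$, then*
$$\max_{x\in Y}P_{m,x}(X\text{ leaves }Y\text{ during }J)\to0.$$

(2) *Let $A$ be a nonempty proper subset of a network. If $\Lambda_h(J)\ge1$ for some $h>H(A)$, then*
$$\max_{x\in A}P_{m,x}(X\text{ stays in }A\text{ during }J)\to0.$$

(3) *In every passage, $\nu(J)\to0$. If $\Lambda_h(J)$ is bounded for some $0<h<U_g-U_f$, then also $\rho(J)\to0$.*

We need two lemmas. The first bounds the flow out of a domain from below. It will be used again for the main theorem.

**LEMMA 5.2.** *Assume (S). Let $A$ be a nonempty proper subset of a network. Suppose that Theorem 5.1(1) holds for every cycle strictly contained in $A$. There is a constant $K$, depending only on the network, for which the following is true.*

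*Let $h>0$, let $\eta>0$ be small enough, and let $J=(m,n]$ be late with $\Lambda_h(J)\ge1$. For large $N$ there is $\gamma\to\infty$, with $e^{(h-\eta)\gamma}\le N$, having this property. Suppose that nonnegative functions $\mu_m,\dots,\mu_n$ on $A$ and a number $\alpha>0$ satisfy, for all $s\in J$,*

$$\mu_s(y)\ge\sum_{x\in A}\mu_{s-1}(x)p_{\beta_s}(x,y),\qquad y\in A, \tag{8}$$

$$\sum_{x\in B}\mu_s(x)e^{-\gamma(\ell_x-U_x)}\ge\alpha, \tag{9}$$

*where (9) is required for $B=A$ and for each cycle $B\subset A$ deeper than $h+\eta$. Then*

$$\sum_{s\in J}\ \sum_{y\in A}\ \sum_{z\notin A,\ U_z\le\ell_y}\mu_{s-1}(y)p_{\beta_s}(y,z)\ge\alpha e^{(h-K\eta)\gamma}. \tag{10}$$

PROOF. Take $4\eta$ smaller than the depth of every cycle. Apply Proposition 4.3 with $\varepsilon=\eta$, $r=|A|$ and

$$\mathcal D=\{H(Y)-2\eta:\ Y\subset A\text{ a cycle},\ H(Y)\le h+\eta\}.$$

Property (i) gives $e^{(h-\eta)\gamma}\le N$. Put $\varphi_s(x)=\mu_s(x)e^{-\gamma(\ell_x-U_x)}$. In this proof, $a\gtrsim b$ means $a\ge be^{-K\eta\gamma}$ for large $N$. The constants $K$ and $c>0$ depend only on the network. They may change at each of the at most $|A|$ rounds below.

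We mark states of $A$ successively. A state $x$ marked with *rank* $j$ comes with a set $G_x\subset G$ of size at least $c|G|$. For each $t\in G_x$, with cluster $t_0<\dots<t_r$, it also comes with a time $s\in[t_0,t_j]$ at which $\varphi_s(x)\gtrsim\alpha$.

By (9) and the pigeonhole principle, we can begin by marking one state of each set $B$ with rank $0$. Each round will either prove (10), or mark a new state and raise the largest rank by at most one. The ranks thus stay below $r$, and the procedure ends with (10).

*Choice of an edge.* Call an edge $(y,z)$ admissible if $y$ is marked, $z$ is not, and its level $v=\max(U_y,U_z)$ is at most $\ell_y$. Such an edge exists: take a marked state of least escape level, and follow an optimal escape path until it first leaves the marked set. Choose an admissible edge of least level.

Let $j$ be the rank of $y$. For $t\in G_y$, let $s$ be the associated time. If $U_z\le U_y$, put $s'=s+1$. Otherwise put $s'=t_{j+1}$. In the second case the holding probability at $y$ is at least $q(y,z)/2$ throughout $J$, since the schedule is proper, and the wait lasts at most $\eta\gamma$ steps. In both cases (8) and property (ii) give

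$$\mu_{s'-1}(y)p_{\beta_{s'}}(y,z)\gtrsim\alpha e^{\gamma(\ell_y-v)},\qquad t_0<s'\le t_{j+1}. \tag{11}$$

Distinct clusters give distinct times $s'$. If $z\notin A$, summing (11) over $G_y$ proves (10).

Suppose that $z\in A$. Then $\ell_z\le\ell_y$. With $\lambda=\min(v,\ell_z)$, we have $U_z\le\lambda$ and

$$\ell_y-v\ge\ell_z-\lambda. \tag{12}$$

If $U_z=\lambda$, then (11) and (12) give $\varphi_{s'}(z)\gtrsim\alpha$. We mark $z$ with rank $j+1$.

*Accumulation in a cycle.* There remains the case $U_z<\lambda$. Let $Y$ be the component of $z$ in $\{U<\lambda\}$. Since $\lambda\le\ell_z$, it is a cycle contained in $A$, and all its states have escape level $\ell_z$. It does not contain $y$, because $U_y=v\ge\lambda$.

The cycle $Y$ contains no marked state, for otherwise it would contain an admissible edge of level less than $v$. In particular $H(Y)\le h+\eta$. Put $d=H(Y)-2\eta$, and take the covering of $G$ given by (iii), with $L$ intervals. From each interval remove the first $\lfloor|G_y|/(2L)\rfloor$ points of $G_y$, or all of them if there are fewer. At least half of $G_y$ remains. Each remaining point $t'$ is preceded in its interval by $\gtrsim e^{\gamma H(Y)}$ points $t$ of $G_y$.

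For each of these points, (11) describes an entrance into $Y$ at a time $s'<t'$ with $\Lambda_d(s',t']\le2$. By hypothesis, at least half of the entering mass stays in $Y$ until $t'$. Iterating (8), and separating the contributions by their last entrance into $Y$, we get

$$\mu_{t'}(Y)\gtrsim\alpha e^{\gamma(\ell_y-v+H(Y))}.$$

Since $\ell(Y)\ge\lambda$, inequality (12) yields

$$\sum_{x\in Y}\varphi_{t'}(x)\ge\mu_{t'}(Y)e^{-\gamma(\ell_z-U(Y))}\gtrsim\alpha.$$

By the pigeonhole principle we can mark a state of $Y$ with rank $0$. This completes the round. □

The second lemma reduces excursions in a network to excursions in a passage.

**LEMMA 5.3.** *Let $u<\ell$. In a network, let $F\subset\{U\le u\}$ be nonempty and let $S\subset\{u<U<\ell\}$. Suppose that every neighbour of $F\cup S$ outside this set has energy at least $\ell$. There are a constant $K$ and a passage, with interior contained in $S$, $U_f=u$ and $U_g=\ell$, such that for $x\in F$ and $k<n$,*

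$$P_{k,x}(X\text{ leaves }F\cup S\text{ by time }n\text{ before any further visit to }F)\le K\rho_{k,n},$$

$$P_{k,x}(X_s\in S\text{ for all }k<s\le n)\le K(\rho_{k,n}+\nu_{k,n}).$$

PROOF. Merge $F$ into a state $f$ of energy $u$. Merge the complement of $F\cup S$, which may be empty, into a state $g$ of energy $\ell$. Add up parallel conductances, and add $1$ to the conductance between $f$ and $g$. Discard the states of $S$ not connected to $f$ within $S\cup\{f\}$. Keep the weights on $S$, and give $f$ and $g$ sufficiently large integer weights.

A first step from $x$ to a given state of $S$, or out of $F\cup S$, is at most $w(f)$ times as likely as the corresponding step from $f$. From a state of $S$, the moves within $S$ and down to $F$ keep their probabilities. The move to $g$ can only gain probability, at the expense of holding. We can thus couple the two excursions so that they agree until both return to $F$ and $f$, or until the new one reaches $g$. If the old one leaves $F\cup S$, the new one has reached $g$ by then. Both inequalities follow. □

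PROOF OF THEOREM 5.1. We prove the three assertions together, for all networks, by induction on a common bound $k$ for $|Y|$, $|A|$ and $|S|$. For $k=0$ only (3) is needed. In that case $\nu=0$ and $\rho(J)\le\Lambda_{U_g-U_f}(J)$, so (2) of Section 3 applies. Assume the assertions for $k-1$.

POINT (1). Let $|Y|\le k$ and $x\in Y$. Apply Lemma 5.3 with $F=Y\cap\{U\le U_x\}$, $S=Y\setminus F$, $u=U_x$ and $\ell=\ell(Y)$. Decompose an exit from $Y$ at the last preceding visit to $F$, and use assertion (3) for $k-1$. We obtain

$$P_{m,x}(X\text{ leaves }Y\text{ during }I)\to0 \tag{13}$$

whenever $I=(m,n']$ is late and $\Lambda_{h'}(I)$ is bounded for some $0<h'<\ell(Y)-U_x$. This proves (1) for the lowest states of $Y$.

We treat the other states in increasing order of energy. Put $\lambda=\max_YU$. The set $A_x=Y\cap\{U\ge U_x\}$ has fewer than $k$ states, and $H(A_x)\le\lambda-U_x$. Choose $h'$ with

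$$\lambda-U_x<h'<\ell(Y)-U_x.$$

If $\Lambda_{h'}(J)<1$, then (13) suffices. Otherwise let $I$ be the shortest initial part of $J$ with $\Lambda_{h'}(I)\ge1$. With probability tending to $1$, the chain stays in $Y$ during $I$, by (13), and leaves $A_x$, by assertion (2) for $k-1$. It thus reaches a lower state of $Y$. The strong Markov property and the uniformity of our limits complete the proof.

POINT (2). Let $|A|\le k$. Suppose that, along a subsequence, the chain started from some state stays in $A$ with probability at least $\delta>0$. Let $\mu_s$ be the law of this chain killed outside $A$. It satisfies (8). No cycle in $A$ is deeper than $h$, and (9) holds for $B=A$ with $\alpha=\delta e^{-\gamma H(A)}$.

By Point (1), Lemma 5.2 applies. The left side of (10) is at most the probability of leaving $A$, so

$$1\ge\delta e^{(h-H(A)-K\eta)\gamma}.$$

This is false for small $\eta$ and large $N$.

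POINT (3). Let $|S|=k$, $\lambda=\max_SU$ and $u'=\min_SU$. Since $S\cup\{f\}$ is connected, $H(S)\le\lambda-u'$. Choose $h_1$ with

$$\lambda-u'<h_1<\lambda-U_f.$$

Apply Lemma 5.3 to $\{f\}$ and $S\cap\{U<\lambda\}$, with levels $U_f$ and $\lambda$. It gives a passage with a smaller interior, whose sums $\rho',\nu'$ satisfy $\rho\le K\rho'$ and $\nu\le K(2\rho'+\nu')$. By the induction hypothesis,

$$\rho(I)+\nu(I)\to0\quad\text{for late }I\text{ with }\Lambda_{h_1}(I)\le2. \tag{14}$$

Fix $H$, and let $\nu^*$ be the maximum of $\nu$ over the subintervals of $W_H$. If such an interval $(a,b]$ has $\Lambda_{h_1}(a,b]>2$, choose $a'$ with $1\le\Lambda_{h_1}(a',b]<2$. Point (2), applied to $S$, gives for large $N$

$$\nu(a,b]\le\nu(a',b]+\tfrac12\nu(a,a'].$$

Together with (14), this yields $\nu^*\le o(1)+\nu^*/2$. Hence $\nu^*\to0$. Both this conclusion and (14) now hold for every passage with $k$ interior states.

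Suppose that $\Lambda_h(J)$ is bounded, with $0<h<U_g-U_f$, and that $\rho(J)$ stays away from $0$ along a subsequence. Raise $U_f$ by a small $\delta>0$, keeping it below $u'$ and below $U_g-h$. This affects only the first step of an excursion, and multiplies $\rho(J)$ by at least $e^{\delta b_H}$ if $J\subset W_H$. Also increase $w(f)$ by $1$, which costs a constant factor. We now work with this new passage and its own value of $h_1$. It satisfies $\rho(J)\to\infty$.

Choose $h'$ with $h<h'<U_g-U_f$. Form a rung with $s^+=g$ by joining $f$, with conductance $1$, to a new state $s^-$ of weight $1$ and energy $U_f+h'$. We will verify the conditions of Lemma 4.1.

Put $n_0=m$. As long as possible, let $n_{j+1}$ be the first time in $J$ with $\rho(n_j,n_{j+1}]\ge2$. By (7) and $\nu^*\to0$, each of these intervals has $\rho\le3+o(1)$. By (7) again, their number tends to infinity. By (14), each has $\Lambda_{h_1}\ge1$ for large $N$.

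Start the chain of the rung from $f$ at a time $a\in[n_0,n_j+1]$. Then $\rho(a,n_{j+1}]\ge1$. Let $\pi$ be the probability of reaching $g$ by time $n_{j+1}$ before visiting $s^-$. The probability of visiting $s^-$ during $J$ is at most $\Lambda_{h'}(J)=o(1)$. At any given time of $[a,n_{j+1}]$, the probability of being in $S$ with no gate yet visited is at most $\nu^*$. So the probability of being at $f$ with no gate yet visited is at least $1-\pi-o(1)$. Decomposing at the last visit to $f$, we get

$$\pi\ge(1-\pi-o(1))\,\rho(a,n_{j+1}].$$

Therefore $\pi\ge1/2-o(1)$.

From $s^-$ the chain moves to $f$ in one step, so this proves condition (b). From $S$ at time $n_j$, the chain reaches $f$ or $g$ by time $n_{j+1}$ with probability tending to $1$, by Point (2). Condition (a) therefore holds as well once we keep only the times $n_{2j}$. This contradicts Lemma 4.1 and completes the induction. □

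## 6. An upper bound for the rate of universal schedules.

**THEOREM 6.1.** *Let the schedule be universal, or more generally let it satisfy (S). For every landscape, every cycle $C$ and every initial state $x$,*

$$\liminf_{N\to\infty}\frac{\ln P_{0,x}(X_N\in C)}{\ln N}\ge-\frac{U(C)}{H(C)}.$$

*In particular, $M_N\ge N^{-1/D-o(1)}$ if $D>0$, and $P_{0,x}(U(X_N)\ge\alpha)\ge N^{-1/D_\alpha-o(1)}$ if $D_\alpha>0$.*

PROOF. Let $\mu_s$ be the law of $X_s$ under $P_{0,x}$. We prove the following stronger assertion, treating the cycles in decreasing order of depth. For every $\varepsilon>0$ and $0<h<H(C)$, and for large $N$,

$$\mu_s(C)\ge N^{-U(C)/H(C)-\varepsilon},\qquad m_h\le s\le N. \tag{15}$$

Write $H=H(C)$, $u=U(C)$ and $\ell=u+H$. Let $C^+$ be the component of $\{U\le\ell\}$ containing $C$. It is either $E$ or a cycle deeper than $C$.

Put $A=C^+\setminus C$. This set is nonempty, and all its states have escape level $\ell$. An edge leaving $A$ towards a state of energy at most $\ell$ ends in $C$. A cycle $B\subset A$ has $\ell(B)\le\ell$, so $H(B)>H$ implies $U(B)<u$.

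Take a small $\eta>0$ with $H-\eta>h$, and put

$$J=(m_{H-\eta/2},m_{H-\eta}].$$

By (2), $\Lambda_{H-\eta}(J)\to\infty$. The interval $J$ ends no later than $m_h$. By Theorem 5.1(1), a chain which is in $C$ at a time of $J$ stays there until $N$ with probability at least $1/2$.

If $\mu_s(C)\ge\frac12N^{-u/H-\eta}$ for some $s\in J$, then $C$ has mass at least $\frac14N^{-u/H-\eta}$ throughout $[m_h,N]$, which suffices. Suppose that this is not so. The induction hypothesis then gives

$$\mu_s(B)\ge\tfrac12N^{-u_B/H-\eta},\qquad s\in J,$$

for $B=A$, with $u_B=\min_{C^+}U$, and for each cycle $B\subset A$ deeper than $H$, with $u_B=U(B)$. In all these cases $u_B\le u$, and $U\ge u_B$ on $B$.

Apply Lemma 5.2 with $H-\eta$ in place of $h$. Its number $\gamma$ satisfies $e^\gamma\le N^{1/(H-2\eta)}$. Hence, for each of these sets $B$,

$$\sum_{y\in B}\mu_s(y)e^{-\gamma(\ell-U_y)}\ge\tfrac12N^{-u_B/H-\eta}e^{-\gamma(u-u_B)}e^{-\gamma H}\ge\tfrac12N^{-u/(H-2\eta)-\eta}e^{-\gamma H}.$$

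This is (9), and (8) is clear. By (10), the expected number of entrances into $C$ during $J$ is at least

$$\tfrac12N^{-u/(H-2\eta)-\eta}e^{-(K+1)\eta\gamma}.$$

For $s\ge m_h$, the events of entering $C$ at a given time of $J$ and staying there until $s$ are disjoint. Therefore

$$\mu_s(C)\ge\tfrac14N^{-(u+(K+1)\eta)/(H-2\eta)-\eta}.$$

Since $K$ does not depend on $\eta$, this proves (15). □

**THEOREM 6.2.** *A proper schedule is either universal or collapses on some landscape. If it satisfies*

$$\liminf_{N\to\infty}\frac{\ln M_N}{\ln N}<-\frac1D$$

*on one landscape with $D>0$, then it collapses on some landscape. These conclusions apply to every schedule which converges on all three-state landscapes.*

PROOF. By Lemma 3.1 and Theorem 6.1, it is enough to show that (S) implies universality. Take a landscape with nonconstant energy. Put $F=\{U=0\}$ and $S=E\setminus F$. Choose $H>H(S)$ and $\ell>\max(H,\max U)$, and take the passage of Lemma 5.3 with $u=0$. Decomposing at the last visit to $F$ gives

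$$M_N\le\max_{x\in S}P_{m_H,x}(X\text{ stays in }S\text{ during }W_H)+K\big(\rho(W_H)+\nu(W_H)\big).$$

Every term tends to $0$ by Theorem 5.1. □

**COROLLARY 6.3.** *On every landscape with $D>0$, the largest value of $\limsup(-\ln M_N/\ln N)$ among universal schedules is $1/D$. The schedule $\beta_n^N=N^{n/N}$ attains it on all these landscapes.*

PROOF. Theorem 8.1 of [1] gives $M_N=O(N^{-a})$ for this schedule, for every $0<a<1/D$. In the notation of that theorem, take $A=1$, $\xi=(\ln N)/N$, $\varepsilon=N^{-a}$, $\delta$ below the least positive energy, and $\eta$ large.

The schedule also converges when $D=0$. Indeed, every state then has a nonincreasing path to a ground state. During the last $N/2$ steps $\beta\ge\sqrt N$, so with probability tending to $1$ no uphill move occurs. The schedule is thus universal, and Theorem 6.1 completes the proof. □

## 7. Schedules which beat the monotone rate.

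Fix $D>0$ and put $H=2D$. Let $\mathcal L_D$ be the path $1,2,3,4$, with $q=1/2$ on each edge and with energies

$$U_1=0,\qquad U_2=1,\qquad U_3=2+H,\qquad U_4=2.$$

Its only cycle of positive energy is $\{4\}$, so its difficulty is $D$. Leaving this cycle takes one uphill step, whereas reaching it from the ground state takes two.

Let $j=j_N$ be integers with $2\le j\le\ln^2N$. For large $N$ define

$$e^{H\gamma}=\frac N{j\ln^2N},\qquad L=\left\lfloor\frac N{4(j+1)}\right\rfloor.$$

The schedule begins with $\lfloor N/2\rfloor$ steps at $\beta=\ln\ln N$. It continues with $L$ periods, each made of one step at $\beta=\gamma$ followed by $j$ steps at $\beta=\infty$. The remaining steps, at least $N/4$ in number, have $\beta=\infty$. This schedule is proper, since $\min_n\beta_n\to\infty$ and every clock tends to infinity during the first part.

**THEOREM 7.1.** *On $\mathcal L_D$, this schedule satisfies, for some $c>0$ and all large $N$,*

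$$M_N\le8\cdot2^{-j}\left(\frac{j\ln^2N}N\right)^{1/D}+e^{-c\ln^2N}. \tag{16}$$

*It is universal if $j=o(\ln N)$. Otherwise it collapses on some landscape.*

PROOF. State $3$ is empty at the end of each period. Let $y$ and $a$ be the masses of states $2$ and $4$ at the end of one period, and $y'$ and $a'$ their masses at the end of the next. A step at zero temperature empties state $3$ equally into its two neighbours, and sends half the mass of state $2$ to state $1$. Therefore

$$a'=\left(1-\tfrac14e^{-H\gamma}\right)a+\tfrac14e^{-(1+H)\gamma}y,\qquad y'\le2^{-j}\left(e^{-\gamma}+y+\tfrac12e^{-H\gamma}a\right).$$

Since $j\ge2$, the quantity $V=a+e^{-(1+H)\gamma}y\le1$ satisfies

$$V'\le\left(1-\tfrac18e^{-H\gamma}\right)V+2^{-j}e^{-(2+H)\gamma}.$$

After the last period,

$$V\le\exp\left(-\tfrac18(L-1)e^{-H\gamma}\right)+8\cdot2^{-j}e^{-2\gamma}.$$

The final steps leave $a$ unchanged and reduce $y$ to at most $2^{-N/4}$. This proves (16).

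If $j\ne o(\ln N)$, then (16) beats the exponent $1/D$ along a subsequence. The schedule collapses by Theorem 6.2.

Suppose that $j=o(\ln N)$, and take any landscape with nonconstant energy. Call a state *low* if it has a strictly higher neighbour. During the first part of the schedule, a fixed low state has holding probability bounded below. It can thus be reached from any state in exactly $|E|$ steps with probability at least $(\ln N)^{-K}$. By Doeblin's argument, the law at the end of this part is within $o(1)$ of the Gibbs law at $\ln\ln N$. It therefore concentrates on the ground states. The final steps cannot leave the set of ground states, so it remains to control the periodic part.

Let $\pi_0$ be an invariant law of $p_\gamma p_\infty^j$. Let $\pi_i$ be its image after $i$ steps of a period, and put $\Pi=\pi_0+\dots+\pi_j$. Let $q_*$ be the least positive entry of $q$. At zero temperature, a low state has holding probability at least $q_*$. Hence, for every low state $x$,

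$$\chi\Pi(x)\le\pi_0(x)\le\Pi(x),\qquad\chi=\frac{q_*^j}{j+1}=N^{-o(1)}.$$

The flow from $x$ to a neighbour $y$ during one period is $\pi_0(x)p_\gamma(x,y)$ if $U_y>U_x$, and $\Pi(x)p_\gamma(x,y)$ otherwise. These flows balance at each state. Thus $\Pi$ is invariant for an irreducible kernel whose off-diagonal entries lie between those of $\chi p_\gamma$ and $p_\gamma$.

The invariant mass of a state is proportional to the sum, over the spanning trees directed towards it, of the products of their transition probabilities ([3], Chapter 6, Lemma 3.1). Comparing with $p_\gamma$, we find for every ground state $g$ that

$$\Pi(x)/\Pi(g)\le\chi^{-|E|}e^{-\gamma U_x}.$$

If $g$ is a low ground state and $U_x>0$, invariance of $\pi_0$ gives, uniformly in $n$,

$$(p_\gamma p_\infty^j)^n(g,x)\le\frac{\pi_0(x)}{\pi_0(g)}\le\chi^{-|E|-1}e^{-\gamma U_x}=N^{-U_x/H+o(1)}\to0.$$

A chain started from any ground state remains among the ground states until some period begins at a low one. The strong Markov property at that time completes the proof. □

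**COROLLARY 7.2.** *For every $D>0$ and every sequence $\delta_N\to0$, there is a universal schedule such that $M_N\le N^{-1/D-\delta_N}$ on $\mathcal L_D$ for all large $N$. There is also a proper schedule for which $M_N$ decays on $\mathcal L_D$ faster than every power of $N$.*

PROOF. In Theorem 7.1, take $j=\lceil2|\delta_N|\ln N+\sqrt{\ln N}\rceil$ for the first assertion and $j=\lfloor\ln^2N\rfloor$ for the second. □

**Conclusion.** These results determine how far nonmonotone schedules can improve on the rate $N^{-1/D}$ of [1] while still converging on every landscape. They can gain any prescribed factor $N^{o(1)}$ on a suitable landscape, and they can never gain a power of $N$. At the level of exponents, convergence alone can replace the assumption that the temperature decreases.

We have considered the final state of a chain whose temperatures are fixed in advance. Feedback and memory of the best state visited lie outside this model. Also, our ladders use graphs other than the one on which the schedule is tested. We do not know whether Theorem 6.1 remains true when convergence is assumed only for all energies on one fixed graph $(E,q)$.
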